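\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\slc}{\mathrm{SLC}}
\newcommand{\aug}{\mathrm{aug}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\pr}[2]{\langle #1, #2\rangle}
\newcommand{\mx}{x^{\mathfrak{m}}}
\newcommand{\RC}{\textup{\textsc{Ratio-Circuit}}}

\title{On Circuit Diameter and Aiming Past the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{circuit walk} moves through a polyhedron by maximal steps along support-minimal vectors in the kernel of its constraint matrix. Dadush, Kober and Koh (2026) proved that, in a linear program with $n$ variables, such a walk reaches the optimal face in $O(n^2\log n)$ steps per unit of \emph{straight line complexity}. Natura (2026) then removed the dependence on straight line complexity by interleaving two kinds of steps.

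We give a half-page proof that $O(n^2\log n)$ steps suffice. It uses a single kind of step, aimed at an infeasible point slightly beyond the optimum. For $m$ equality constraints, it bounds the circuit diameter by $(m+1)\lceil m\ln(m+1)\rceil$. We also give an elementary proof of the algorithmic version of the theorem of Dadush, Kober and Koh, in which Gaussian elimination replaces the singular value decomposition.
\end{abstract}

\section{Introduction}

A \emph{circuit augmentation} algorithm solves a linear program (LP) by repeatedly choosing a circuit direction and following it to the boundary of the feasible region. If it could stop anywhere, a linear number of steps would lead to any prescribed point. Having to continue to the boundary is what makes short walks hard to find. In particular, steps aimed at the optimum shrink the optimality gap geometrically, but this alone does not make the gap vanish. The known remedies add a second kind of step that forces combinatorial progress. This note starts from the following question:

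\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering\smallskip\itshape
Can geometric convergence by itself force a circuit walk to reach the optimum quickly?\smallskip}}
\end{center}

To make this precise, we fix an LP
\begin{equation}\label{lp}
\min\{\pr{c}{x}: Ax=b,\ x\ge\zero\},
\end{equation}
where $A\in\R^{m\times n}$ has rank $m$ and $n\ge2$. We write $P$ for its feasible region and assume that it is \emph{bounded}, meaning that its optimal value $\mathrm{OPT}$ is finite. Put $\gap(x):=\pr{c}{x}-\mathrm{OPT}$.

The nonzero vectors of $\ker(A)$ with inclusion-minimal support are called \emph{elementary}, and they form the set $\mathcal E(A)$. A \emph{circuit step} from $x\in P$ along $h\in\mathcal E(A)$ goes to $\aug_P(x,h):=x+\alpha h$, where $\alpha:=\max\{t:x+th\in P\}$ must be positive and finite. A \emph{circuit walk} is a sequence of circuit steps. It is \emph{monotone} if every step strictly decreases the objective. The \emph{circuit diameter} of $P$, defined in~\cite{BFH15}, is the least number of steps that suffices to walk from any vertex to any other.

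\paragraph{Straight Line Complexity}
Let $P_g:=\{x\in P:\gap(x)\le g\}$. As in~\cite{DKK26}, these sets are assumed to be bounded whenever the following notions are used. The \emph{max central path}~\cite{ADL25} has coordinates
\[
\mx_i(g):=\max\{x_i:x\in P_g\},\qquad i\in[n],\ g\ge0.
\]
Each of them is nonnegative, nondecreasing and concave. The \emph{straight line complexity} $\slc_{1/2}(\mx_i,g)$ is the least number of pieces in a continuous piecewise linear function that lies between $\mx_i/2$ and $\mx_i$ on $[0,g]$. These numbers control the iteration count of path-following interior point methods~\cite{ADL25}, and they can be exponential in $n$~\cite{ABGJ18}.

\subsection{Our Contributions}

Our purpose is to give a simple proof of the main theorem of Dadush, Kober and Koh.

\begin{theorem}[{\cite[Theorem 1]{DKK26}}]\label{thm:main}
Let \eqref{lp} be bounded, and let $x\in P$ have gap $g$. Then some circuit walk from $x$ to the optimal face has length
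\[
O\Bigl(n^2\log(n)\sum_{i\in[n]}\slc_{1/2}(\mx_i,g)\Bigr).
\]
\end{theorem}

We prove the following stronger statement.

\begin{theorem}\label{thm:walk}
Let \eqref{lp} be bounded, let $d\ge\dim\ker(A)$ be a positive integer, and let $x,v\in P$. There is a monotone circuit walk from $x$ to a point of cost at most $\pr{c}{v}$ whose length is at most
\[
(|\supp(x)|+1)\,\lceil d\ln(d+1)\rceil .
\]
\end{theorem}

Theorem~\ref{thm:main} follows by taking $v$ optimal and $d=n$, since every straight line complexity is at least $1$ when $g>0$. We also recover Natura's $O(m^2\log m)$ diameter bound~\cite{Nat26}, with an explicit constant.

\begin{corollary}\label{cor:diam}
The circuit diameter of $P$ is at most $(m+1)\lceil m\ln(m+1)\rceil$.
\end{corollary}

The walk in Theorem~\ref{thm:walk} needs $v$ as a guide. Dadush, Kober and Koh also show that their bound can be met without knowing an optimal solution, by means of the \RC{} oracle (Section~\ref{sec:oracle}). Because our guide need not be optimal, we obtain a short proof of this result too.

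\begin{theorem}[{\cite[Theorem 2]{DKK26}}]\label{thm:alg}
There is a circuit augmentation algorithm that, started at a point of gap $g$ of a bounded LP~\eqref{lp}, reaches an optimal solution after
\[
O\Bigl(n^2\log(n)\sum_{i\in[n]}\slc_{1/2}(\mx_i,g)\Bigr)
\]
\RC{} augmentation steps.
\end{theorem}

Our proof bounds all oracle calls by this quantity, including those not used for augmentation.

\subsection{Technical Overview}

Standing at a point $u$, we extend the segment from $u$ to $v$ by a $1/d$ fraction of its length and aim at its end,
\[
y:=v+(v-u)/d .
\]
Call a coordinate \emph{small} if its value is at most $d+1$ times its value at $v$. Then $y_i\ge0$ exactly when $i$ is small at $u$. A step towards $y$ that is stopped by such a coordinate shrinks the cost difference to $y$ by a factor $1-1/d$. This can happen only about $d\ln d$ times before the cost drops below that of $v$. A step that is stopped by any other coordinate sets it to zero, and so makes it small. As soon as a new coordinate is small, we aim afresh. Small coordinates stay small, so we aim afresh at most $n$ times. This is the whole proof of Theorem~\ref{thm:walk}.

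For Theorem~\ref{thm:alg} we must also compute guides. We cut the range of gaps into intervals on which each coordinate of $\mx$ is roughly constant or roughly proportional to the gap, and on which one basis of the rescaled matrix has nearly maximum volume throughout. Setting the proportional nonbasic variables to zero yields a guide near the lower end of the interval, and Theorem~\ref{thm:walk} then catches up with it.

\subsection{Related Work}

The proof of Theorem~\ref{thm:main} in~\cite{DKK26} splits the max central path into polarized segments and subdivides these by the singular values of a lifting operator. It crosses the pieces with two kinds of steps and ends with an amortized analysis.

The closest work to ours, and the simplest previous route to Theorem~\ref{thm:main} that we know, is Natura's~\cite{Nat26}. He reaches any vertex $v$ from any feasible point in $n+O(m^2\log m)$ steps. After reducing the support, he takes \emph{norm-reduction steps} towards $v$ until every nonbasic coordinate has shrunk by a polynomial factor relative to an earlier iterate $u$. He then takes an \emph{elimination step}, built from two auxiliary points and two tuned parameters. Its analysis compares the relative rates of change of the coordinates in several cases.

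Two ideas in our proof are taken from earlier work. Stepping along a conformal circuit towards a target, and the invariant that small coordinates stay small, are due to Dadush, Koh, Natura and V\'egh~\cite{DKNV24}. (Natura calls these coordinates \emph{trapped}.) Extrapolating away from an earlier iterate is due to Natura: at the current point $x$, his elimination direction is a positive combination of $v-x$ and $x-u$, and so is our direction $y-x$. What is new is to fix the extrapolated target in advance and to aim at it in every step. The elimination step and its analysis then disappear, since a new small coordinate is forced by the fact that the walk cannot converge to $y$. We do not improve the order of Natura's bound.

Natura's walk requires its destination as input, so it does not by itself give Theorem~\ref{thm:alg}. Our proof of that theorem uses Wallacher's rule~\cite{Wal89,MS00}. From~\cite{DKK26} it takes the method for approximating $\mx$ and for guessing which coordinates are constant. Polarization and the amortization over changes of the partition come from~\cite{ADL25}. Our guide is a basis analogue of the layered least squares steps in~\cite{VY96,ADL25}, and the facts we use on bases of large volume are classical (see~\cite{Knu85,CM09}). Everything we need from these sources is proved below. Strongly polynomial algorithms for general LP have recently been announced (see~\cite{LTF26}), and we make no use of them.

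\subsection{Paper Organization}
Section~\ref{sec:prelim} recalls conformal decompositions and the oracle. Section~\ref{sec:bound} proves Theorems~\ref{thm:main} and~\ref{thm:walk} and Corollary~\ref{cor:diam}, using only Lemma~\ref{lem:conformal}. Section~\ref{sec:impl} proves Theorem~\ref{thm:alg}.

\section{Preliminaries}\label{sec:prelim}

Inequalities, absolute values and reciprocals of vectors are taken coordinatewise, with $1/0=\infty$ and $\infty\cdot0=0$. The positive and negative parts of $z$ are $z^+,z^-\ge\zero$.

\subsection{Conformal Circuits}

We write $h\sqsubseteq z$ if $h_i$ lies between $0$ and $z_i$ for every $i$. The next lemma is the classical conformal decomposition~\cite{Roc69} followed by averaging.

\begin{lemma}\label{lem:conformal}
Let $d\ge\dim\ker(A)$, and let $z\in\ker(A)$ satisfy $\pr{c}{z}<0$. Then there is $h\in\mathcal E(A)$ with $h\sqsubseteq z$ and $\pr{c}{h}\le\pr{c}{z}/d$.
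\end{lemma}

\begin{proof}
Take a nonzero kernel vector $h\sqsubseteq z$ of minimal support. It is elementary: otherwise we could move from $h$ along a kernel vector of strictly smaller support until a first coordinate vanishes, and scale the result down. Scale $h$ up as far as $h\sqsubseteq z$ allows. Then $z-h\sqsubseteq z$ has smaller support than $z$, and we repeat with $z-h$. Each repetition lowers the dimension of the space of kernel vectors supported within the support of the remainder. So $z$ is a sum of at most $d$ elementary vectors $h\sqsubseteq z$, and the cheapest of them is as required.
\end{proof}

\subsection{The \RC{} Oracle}\label{sec:oracle}

This oracle is used only in Section~\ref{sec:impl}. For $\tilde c\in\R^n$ and $p,q\in[0,\infty]^n$, the call $\RC(A,\tilde c,p,q)$ solves
\[
\min\{\pr{\tilde c}{z}: Az=\zero,\ \pr{p}{z^+}+\pr{q}{z^-}\le1\},
\]
provided that the optimal value $-\lambda$ is finite. It returns an optimal $z$ that is basic in the variables $(z^+,z^-)$. Such a solution lies on an extreme ray of the cone $\{(z^+,z^-)\ge\zero:Az^+=Az^-\}$, so $z$ is zero or elementary. The oracle also returns a dual optimum, which for $\lambda>0$ is a vector $s\in\tilde c+\mathrm{im}(A^\top)$ with $-\lambda p\le s\le\lambda q$.

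\section{The Circuit Diameter Bound}\label{sec:bound}

Fix $v$ and $d$ as in Theorem~\ref{thm:walk}. The set of \emph{small} coordinates of a point $x\in P$ is
\[
S(x):=\{i\in[n]:x_i\le(d+1)v_i\}.
\]
It contains every $i$ with $x_i=0$. Algorithm~\ref{alg:walk} constructs the walk. An iteration of its outer loop is called a \emph{phase}.

\begin{algorithm}[ht]
\caption{\textsc{Walk}$(x,v)$}\label{alg:walk}
\While{$\pr{c}{x}>\pr{c}{v}$}{
  $u\gets x$ and $y\gets v+(v-u)/d$\;
  \While{$\pr{c}{x}>\pr{c}{v}$ and $S(x)=S(u)$}{
    Choose $h\in\mathcal E(A)$ with $h\sqsubseteq y-x$ and $\pr{c}{h}\le\pr{c}{y-x}/d$\;
    $x\gets\aug_P(x,h)$\;
  }
}
\Return $x$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
Fix a phase and put $\Phi(x):=\pr{c}{x-y}$. From $dy=(d+1)v-u$ and $\pr{c}{u}>\pr{c}{v}$ we read off
\begin{equation}\label{eq:target}
dy\le(d+1)v,\qquad y_i\ge0\ \text{ for all } i\in S(u),\qquad \Phi(u)=(d+1)\Phi(v)>0 .
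\end{equation}
Consider a step of this phase, from $x$ to $x'=x+\alpha h$. Since $\Phi(x)>\Phi(v)>0$, Lemma~\ref{lem:conformal} supplies $h$, and $\pr{c}{h}<0$. As the LP is bounded, $\alpha$ is finite. It is also positive: if $x_i=0$, then $i\in S(x)=S(u)$, so $y_i\ge0$ and hence $h_i\ge0$. By the choice of $h$,
\begin{equation}\label{eq:decay}
\Phi(x')\le(1-\alpha/d)\,\Phi(x).
\end{equation}

\emph{Unless the walk ends at $x'$, we have $S(x)\subseteq S(x')$.} Indeed, in this case $\Phi(x')>\Phi(v)>0$, so $\alpha<d$ by \eqref{eq:decay}. A coordinate $i$ that increases has $0<h_i\le y_i-x_i$, and is therefore small afterwards:
\[
x'_i\le x_i+d(y_i-x_i)\le dy_i\le(d+1)v_i .
\]

\emph{Unless the phase ends at $x'$, we have $\alpha\ge1$.} Indeed, the step is maximal, so some $i$ has $h_i<0$ and $x_i'=0$. Then $i\in S(x')=S(u)$, so $y_i\ge0$. Hence $|h_i|\le x_i-y_i\le x_i$, and $\alpha=x_i/|h_i|\ge1$.

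By the first claim, every phase but the last strictly enlarges the set of small coordinates. Initially only coordinates in the support of the starting point can be missing from this set, so there are at most $|\supp(x)|+1$ phases. By the second claim, \eqref{eq:target} and \eqref{eq:decay}, a phase that has not ended after $t$ steps satisfies
\[
\Phi(v)<(1-1/d)^t\,\Phi(u)\le e^{-t/d}(d+1)\,\Phi(v).
\]
Thus $t<d\ln(d+1)$, and every phase has at most $\lceil d\ln(d+1)\rceil$ steps.
\end{proof}

This also completes the proof of Theorem~\ref{thm:main}. Note that the argument did not require $A$ to have full row rank.

\begin{proof}[Proof of Corollary~\ref{cor:diam}]
Let $x\neq v$ be vertices, and delete all columns outside $\supp(x)\cup\supp(v)$. A circuit walk of the smaller system, padded with zeros, is a circuit walk in $P$. The columns in $\supp(v)$ are linearly independent, so the new kernel has dimension at most $|\supp(x)|\le m$. Let $c$ be $0$ on $\supp(v)$ and $1$ elsewhere. By the same independence, $v$ is the unique optimal solution. Now apply Theorem~\ref{thm:walk} with $d=m$.
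\end{proof}

\section{Implementing Algorithm~\ref{alg:walk}}\label{sec:impl}

With $d=n$, every step of \textsc{Walk} is a \RC{} step. To see this, let $z:=y-x$ and call $\RC(A,c,1/z^+,1/z^-)$. Every feasible $h$ satisfies $h\sqsubseteq z$, and $z/n$ is feasible, so the output is a valid choice. To prove Theorem~\ref{thm:alg}, it remains to compute good guides $v$.

\subsection{Approximating the Max Central Path}

For $g>0$, a \emph{$g$-center} is a point $a\in P_{2g}$ with $a\ge\mx(g)/(2n^2)$. By concavity, it also satisfies $a\le\mx(2g)\le2\mx(g)$. The construction in the next lemma follows~\cite[Section 4.1]{DKK26}.

\begin{lemma}\label{lem:center}
Let $x\in P$ have gap $g$, and let $(h,s,\lambda)$ be returned by $\RC(A,c,\zero,1/x)$. Then $g/n\le\lambda\le g$. If $g>0$, then the \emph{Wallacher step} $\aug_P(x,h)$ has gap at most $(1-1/n)g$, and $n$ further oracle calls yield a $g$-center.
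\end{lemma}

\begin{proof}
If $z$ is feasible for this call, then $x+z\in P$. Conversely, $(\hat x-x)/n$ is feasible for every $\hat x\in P$. This gives the bounds on $\lambda$. It also shows that the step along $h$ has $\alpha\ge1$, which gives the bound on the new gap.

Let $z^{(i)}$ be the output of $\RC(A,-e_i,s/\lambda,1/x)$; here $\zero\le s\le\lambda/x$. Every feasible $z$ for this call has $x+z\in P_{2g}$, because $\pr{c}{z}=\pr{s}{z}\le\pr{s}{z^+}\le\lambda\le g$. In particular, the optimal value is finite. For $\hat x\in P_g$ we have
\[
\pr{s}{(\hat x-x)^+}\le\pr{s}{\hat x}\le\pr{s}{x}\le n\lambda,
\]
so $(\hat x-x)/(2n)$ is feasible. Hence $x_i+z^{(i)}_i\ge\mx_i(g)/(2n)$, and the average of the $n$ points $x+z^{(i)}$ is a $g$-center.
\end{proof}

The zero coordinates of a center are exactly the variables that vanish on all of $P$. We compute one center at the outset and delete these variables, along with any rows that become redundant. The oracle simulates the deletion by infinite weights. So we may assume that $\mx(g)>\zero$ for all $g>0$.

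\subsection{Partitioning the Range of Gaps}

Let $\bar g>0$ be the initial gap and $\sigma:=\sum_i\slc_{1/2}(\mx_i,\bar g)$. For $J\subseteq[n]$ with $|J|=m$ and $a\in\R^n_{>0}$, define
\[
\vol_J(a):=|\det A_J|\prod_{j\in J}a_j .
\]
A \emph{monomial} of degree $k\in\mathbb Z$ is a function $g\mapsto Cg^k$ with $C>0$. The following partition is used only in the analysis.

\begin{lemma}\label{lem:partition}
There are a function $f:(0,\bar g]\to\R^n_{>0}$ with $2\mx\le f\le8\mx$ and points $0=g_0<\dots<g_r=\bar g$ with $r\le4\sigma$ such that, on each interval $(g_{j-1},g_j]$, every $f_i$ is a monomial of degree $0$ or $1$, and $V(g):=\max_J\vol_J(f(g))$ is a monomial.
\end{lemma}

\begin{proof}
Fix $i$, and let $\psi$ be a function with $k=\slc_{1/2}(\mx_i,\bar g)$ linear pieces and $\mx_i/2\le\psi\le\mx_i$. For each piece, let $\chi(g)=\alpha+\beta g$ be the line that agrees with $\mx_i$ at both ends of the piece. By concavity, $\psi\le\chi\le\mx_i$ on the piece and $\chi\ge\mx_i$ outside it. As $\mx_i$ is nonnegative and nondecreasing, $\alpha,\beta\ge0$. Set
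\[
f_i(g):=8\min_{\text{pieces}}\max\{\alpha,\beta g\}.
\]
Since $\chi(g)/2\le\max\{\alpha,\beta g\}\le\chi(g)$, we get $2\mx_i\le f_i\le8\mx_i$. The function $f_i$ is continuous and nondecreasing, and $f_i(g)/g$ is nonincreasing. So the set on which $f_i$ equals any one of the $2k$ functions $8\alpha$, $8\beta g$ is an interval. Hence the $f_i$ have at most $2\sigma-n$ breakpoints in total, counted with multiplicity.

The function $V$ is continuous and piecewise monomial, with degrees in $\{0,\dots,m\}$. Suppose that $t\ge0$ of the $f_i$ have a breakpoint at $g$, and let $J$ attain the maximum just to the left of $g$. The degree of $\vol_J(f)$ drops by at most $t$ at $g$. The same then holds for $V$, because $V\ge\vol_J(f)$ with equality at $g$. So the degree of $V$ drops only at breakpoints of $f$, and by at most $2\sigma-n$ in total. Consequently it rises at most $2\sigma-n+m\le2\sigma$ times. Together, $f$ and $V$ have fewer than $4\sigma$ breakpoints.
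\end{proof}

\subsection{Computing the Guide}

We use the constants
\[
\rho:=16n^2,\qquad M:=(n\rho)^n,\qquad L:=n\rho M,\qquad K:=n\rho L .
\]
Note that $\ln K=O(n\log n)$, and that every $g$-center $a$ with $g\le\bar g$ satisfies
\begin{equation}\label{eq:center}
f(g)/\rho\le a\le f(g).
\end{equation}
Given two centers $a'$ and $a$, the procedure \textsc{Guide}$(a',a)$ does the following.
\begin{enumerate}
\item Set $N:=\{i:a_i<a'_i/\rho\}$ and $B:=[n]\setminus N$.
\item Run Gaussian elimination on $A\,\mathrm{diag}(a)$: for each row in turn, pivot on an entry of largest absolute value in that row, and clear the entries below it. Let $J$ be the set of pivot columns.
\item Solve $Aw=b$ with $w_j=0$ for $j\in N\setminus J$ and $w_j=a_j$ for $j\in B\setminus J$.
\item Return a cheapest feasible point $v$ on the segment $[a,w]$.
\end{enumerate}
The row operations preserve all $m\times m$ minors. The product of the pivots is $\pm\vol_J(a)$, and each pivot is largest in its row. The Leibniz formula therefore gives
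\begin{equation}\label{eq:greedy}
\vol_I(a)\le m!\,\vol_J(a)\qquad\text{for all } I\subseteq[n],\ |I|=m.
\end{equation}

\begin{proposition}\label{prop:guide}
Let $\ell,g,g'$ lie in one interval of Lemma~\ref{lem:partition}, with $K\ell\le g\le g'/K$. If $a'$ is a $g'$-center and $a$ is a $g$-center, then the point $v$ returned by \textup{\textsc{Guide}}$(a',a)$ has $\gap(v)\le K\ell$.
\end{proposition}

\begin{proof}
\emph{The partition.} If $f_i$ has degree $0$ on the interval, then \eqref{eq:center} gives $a_i\ge f_i(g')/\rho\ge a_i'/\rho$. If it has degree $1$, then $a_i\le f_i(g')/K\le\rho a_i'/K<a_i'/\rho$. So the degree is $0$ on $B$ and $1$ on $N$.

\emph{The basis.} On $[\ell,g']$, the ratio $\vol_J(f)/V$ is a monomial bounded by $1$. By \eqref{eq:center} and \eqref{eq:greedy}, its value at $g$ is at least $1/(m!\rho^m)\ge1/M$. If its degree were nonzero, its value at $\ell$ or at $g'$ would be at least $K/M>1$. So it is constant, and $V\le M\,\vol_J(f)$ on all of $[\ell,g']$. For $z\in\ker(A)$ and $i\in J$, Cramer's rule gives
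\[
\frac{|z_i|}{f_i}\le\sum_{j\notin J}\frac{\vol_{J-i+j}(f)}{\vol_J(f)}\cdot\frac{|z_j|}{f_j}.
\]
Hence, for $\gamma\in[\ell,g']$, $t\ge0$ and $z\in\ker(A)$,
\begin{equation}\label{eq:cramer}
|z_j|\le t f_j(\gamma)\ \text{ for all } j\notin J\quad\Longrightarrow\quad|z|\le nMt\,f(\gamma).
\end{equation}
We apply this at both ends of $[\ell,g']$.

\emph{The upper end.} For $j\notin J$ we have $|w_j-a_j|\le f_j(g')/K$. So for $i\in B$, \eqref{eq:cramer} and \eqref{eq:center} give $|w_i-a_i|\le nMf_i(g)/K\le(L/K)a_i\le a_i$. Thus $w_B\ge\zero$.

\emph{The lower end.} By convexity $P$ has a point of gap $\ell$, so an $\ell$-center $\hat a$ exists by Lemma~\ref{lem:center}. For $j\notin J$, both $w_j$ and $\hat a_j$ lie in $[0,f_j(\ell)]$. So \eqref{eq:cramer} and \eqref{eq:center} give
\[
|w-\hat a|\le nMf(\ell)\le L\hat a .
\]
This has two consequences. First, the point $\hat a-(w-\hat a)/L$ lies in $P$ and so has nonnegative gap, whence $\gap(w)\le(L+1)\gap(\hat a)\le2(L+1)\ell$. Second, for $i\in N$ we have $w_i\ge-nM(\ell/g)f_i(g)\ge-\delta a_i$, where $\delta:=L\ell/g$. Therefore $(w+\delta a)/(1+\delta)$ is a feasible point of $[a,w]$, and
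\[
\gap(v)\le2(L+1)\ell+2\delta g=(4L+2)\ell\le K\ell.\qedhere
\]
\end{proof}

\subsection{Putting Everything Together}

Algorithm~\ref{alg:full} alternates between computing a guide and catching up with it. It halts as soon as a call $\RC(A,c,\zero,1/x)$ returns $\lambda=0$. By Lemma~\ref{lem:center}, this happens exactly when $x$ is optimal.

\begin{algorithm}[ht]
\caption{Circuit augmentation with computed guides}\label{alg:full}
\While{$x$ is not optimal}{
  Compute a $\gap(x)$-center $a'$\;
  Update $x$ by $\lceil n\ln K\rceil$ Wallacher steps\;
  Compute a $\gap(x)$-center $a$\;
  $v\gets\textsc{Guide}(a',a)$\;
  $x\gets\textsc{Walk}(x,v)$, with $d=n$\;
}
\Return $x$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The point $x$ changes only by \RC{} augmentation steps, and each of them decreases the gap. By Lemma~\ref{lem:center} and Theorem~\ref{thm:walk}, one iteration of Algorithm~\ref{alg:full} makes $O(n^2\log n)$ oracle calls.

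Consider an iteration that starts with gap $g'\in(g_{j-1},g_j]$ and does not halt. After the Wallacher steps, the gap is some $g\le g'/K$. We claim that the iteration ends with gap at most $Kg_{j-1}$. This is clear if $g\le Kg_{j-1}$. Otherwise, Proposition~\ref{prop:guide} applies to every $\ell\in(g_{j-1},g/K]$. Letting $\ell$ decrease to $g_{j-1}$ gives $\gap(v)\le Kg_{j-1}$, and \textsc{Walk} ends at a point at least as good as $v$.

The Wallacher steps of the next iteration then bring the gap down to at most $g_{j-1}$. So at most two iterations start in each interval, and there are at most $2r\le8\sigma$ iterations in all.
\end{proof}

\end{document}
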